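# The Price of Permissiveness for Probabilistic Shields in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shield for probabilistic safety should keep the probability of reaching a bad state below a threshold, and it should leave safe policies alone. Heck et al. showed that for every threshold in $(0,1)$, some MDP admits no such shield. This paper determines, for every MDP, whether the two demands conflict and by how much. We (i) characterize the MDPs and thresholds for which both can be met, (ii) prove that the least excess risk of a shield that allows all policies of excess risk at most $\varepsilon$ is $\Theta(\varepsilon^{1-q}\log^{\kappa}(1/\varepsilon))$, with explicit exponents, and (iii) classify all maximal safe shields. The classification gives a polynomial-time maximal safe shield for every MDP, where the previous existence proof used the axiom of choice. It also refutes a conjecture of Heck et al.

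## 1 Introduction

Agents in Markov decision processes (MDPs) are often learned, and their policies come without guarantees. A *shield* [1] sits between such an agent and its environment and overrules dangerous decisions. When bad states must be avoided entirely, one shield can be both *safe* and *permissive*: every shielded policy meets the specification, and no policy that already meets it is changed.

Many applications instead bound the *risk*, the probability of reaching a bad state, by a threshold $\nu$ [11]. Heck, Macák, Andriushchenko, Češka and Junges [10] developed a framework for this setting. Their central theorem gives, for each $0<\nu<1$, an MDP on which no shield is safe and permissive [10, Thm. 3]. It does not say which MDPs are affected. Nor does it exclude a cheap repair: in their example, a safe shield can still allow every policy of risk at most $\nu/2$.

*No margin suffices in general.* Consider an MDP with one bad state and one other state, in which $\alpha$ and $\beta$ are self-loops and $\gamma$ leads to the bad state. For a word $w\in\{\alpha,\beta\}^n$, let $\pi_w$ flip a fair coin between $\alpha$ and $\beta$ for $n$ steps. It then plays $\gamma$ if the outcome was $w$, and loops forever otherwise. Each $\pi_w$ has risk $2^{-n}$. A shield that allows all of them must pass $\gamma$ after every word, so it allows a policy of risk one. Hence for all $0<\mu\le\nu<1$, no shield for this MDP is safe for $\nu$ and allows all policies of risk at most $\mu$.

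*The price of permissiveness.* These two examples are the ends of a scale. Measure risk above the optimum, and let $\rho(\varepsilon)$ be the best guarantee of a shield that allows all policies within $\varepsilon$ of the optimum. Our main theorem states that, whenever policies can differ in risk,
$$\rho(\varepsilon)=\Theta\big(\varepsilon^{1-q}\log^{\kappa}(1/\varepsilon)\big).$$
The exponent $q\in[0,1]$ measures how finely an agent can spread probability over paths without taking any risk. The exponent $\kappa$ is the weight of a heaviest path in a graph, and it need not be an integer.

*Explicit saturated shields.* Heck et al. propose *saturated* shields, which are safe and cannot allow any further policy. They prove existence by Zorn's lemma, give no algorithm for general MDPs, and conjecture that their pessimistic shield is the meet of all saturated shields. We show that saturated shields correspond exactly to the ways of handing down a risk budget without waste.

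**Table 1.** Comparison with [10].

| Question | Heck et al. | This paper |
|---|---|---|
| Safe and permissive shield | Fails on some MDP | Exact criterion (Thm. 1) |
| Size of the conflict | Not studied | Tight order for every MDP (Thm. 2) |
| Saturated shields | Exist, by the axiom of choice | Classified; one in polynomial time (Thm. 3, Cor. 2) |
| Their meet | Conjectured | Determined; the conjecture is false (Thm. 4) |

*Contributions.* We contribute (1) a polynomial-time criterion for the existence of a safe and permissive shield, (2) matching upper and lower bounds on the price of permissiveness in every MDP, and (3) a constructive classification of saturated shields. Appendix A contains complete proofs.

## 2 Preliminaries

*Markov decision processes.* We fix a finite MDP $\mathcal M=(S,s_0,\mathrm{Act},\mathcal P)$ with nonempty sets $\mathrm{Act}(s)$ of available actions and a set of absorbing bad states. Paths $\tau=s_0\alpha_1s_1\cdots s_t$ use only transitions of positive probability. We write $\preceq$ for the prefix order. An *antichain* is a set of pairwise incomparable paths.

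A *choice* in $s$ is a distribution $d$ over $\mathrm{Act}(s)$, and a *policy* $\pi$ maps finite paths to choices. We write $p_\pi(\tau)$ for the probability of $\tau$. Paths and policies start in $s_0$ unless another state is named. The value $V_\pi(\tau)$ is the probability of reaching a bad state from $\mathit{last}(\tau)$ under the continuation of $\pi$ after $\tau$. The *risk* of $\pi$ is $V_\pi(s_0)$.

*Values and safe actions.* Let $V_{\min}(s)$ and $V_{\max}(s)$ be the least and greatest risk from $s$. Let $Q_{\min}(s,d)$ and $Q_{\max}(s,d)$ be their expected values one step after choice $d$. Both value functions satisfy the Bellman equations, are attained by memoryless deterministic policies, and are computable in polynomial time for rational MDPs [2, Ch. 10]. Define the *gap*, the *cost* and the *excess* by
$$g(s)=V_{\max}(s)-V_{\min}(s),\quad c(s,d)=Q_{\min}(s,d)-V_{\min}(s),\quad \mathrm{ex}(\pi)=V_\pi(s_0)-V_{\min}(s_0).$$
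Actions and choices of cost zero are *safe*. A state is *open* if $g(s)>0$. We have $V_{\min}(s)\le Q_{\min}(s,d)\le Q_{\max}(s,d)\le V_{\max}(s)$. Thus a state that is not open has only safe actions and no open successor.

Given policies $\pi_j$ and convex weights $t_j$, their *blend* plays $\sum_j t_jp_{\pi_j}(\tau)\pi_j(\tau)/\sum_jt_jp_{\pi_j}(\tau)$ at $\tau$, and a safe action if the denominator vanishes. Its path probabilities are $\sum_jt_jp_{\pi_j}$. In particular, every number in $[V_{\min}(s),V_{\max}(s)]$ is the risk of a policy from $s$.

*Shields.* We use the framework of [10]. A *history* $h=s_0d_1\alpha_1s_1\cdots s_t$ is a path annotated with choices. Its prefix of length $k$ is $h|_k$, and $\Pr(h)=\prod_kd_k(\alpha_k)\mathcal P(s_{k-1},\alpha_k,s_k)$. It is *consistent* with $\pi$ if its choices are those of $\pi$. The policy $\pi$ *uses* the pair $(h,d)$ if $h$ is consistent with $\pi$ and $d=\pi(\mathit{path}(h))$.

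A *shield* $\mathfrak S$ maps each pair $(h,d)$ to a choice in $\mathit{last}(h)$. It *passes* the pair if $\mathfrak S(h,d)=d$. To *project* $d$ is to condition it on the safe actions, or to take the uniform safe choice if they have no mass. Running $\pi$ through $\mathfrak S$, with histories recording the executed choices, gives a policy $\mathcal T_{\mathfrak S}(\pi)$. The set $\mathrm{Allow}(\mathfrak S)$ of *allowed* policies consists of those with $\mathcal T_{\mathfrak S}(\pi)=\pi$.

A policy is allowed exactly if the shield passes every pair that it uses. This gives the **mixing property** [10, Lemma 1]: a policy is allowed if each pair that it uses is used by some allowed policy.

*Guarantees.* For a threshold $\nu\ge V_{\min}(s_0)$, the guarantees of [10] are:

- **(S+)** Every policy $\mathcal T_{\mathfrak S}(\pi)$ has risk at most $\nu$. Such a shield is *safe*.
- **(P+)** Every policy of risk at most $\nu$ is allowed.
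- **(P\*)** No safe shield allows a strict superset of $\mathrm{Allow}(\mathfrak S)$.

A shield with (S+) and (P\*) is *saturated*.

## 3 Shields with Strong Guarantees

We first give safety and permissiveness separate thresholds.

**Definition 1 (Price).** A shield is *$\varepsilon$-permissive* if it allows every policy of excess at most $\varepsilon$. The *price* $\rho(\varepsilon)$ is the infimum of $\sup_\pi\mathrm{ex}(\mathcal T_{\mathfrak S}(\pi))$ over all $\varepsilon$-permissive shields $\mathfrak S$.

Write $c_\pi(\tau)=p_\pi(\tau)\,c(\mathit{last}(\tau),\pi(\tau))$.

**Lemma 1.** *For every policy, $\mathrm{ex}(\pi)=\sum_\tau c_\pi(\tau)$, where $\tau$ ranges over all finite paths.*

A shield sees only the terms along one path. Call $\pi$ *$\varepsilon$-thin* if $\sum_{\sigma\preceq\tau}c_\pi(\sigma)\le\varepsilon$ for every $\tau$. This sum is the incurred risk of [10]. Their *optimistic shield* passes a choice if the sum stays at most $\varepsilon$, and projects it otherwise. The next lemma is a reformulation of their Lemma 1 and Theorem 4.

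**Lemma 2.** *We have $\rho(\varepsilon)=\sup\{\mathrm{ex}(\pi)\mid\pi\text{ is }\varepsilon\text{-thin}\}$. The optimistic shield attains the infimum in Definition 1.*

So an $\varepsilon$-permissive safe shield exists exactly if $\rho(\varepsilon)\le\nu-V_{\min}(s_0)$.

**Definition 2 (Open Graph).** The vertices of the multigraph $G$ are the open states reachable from $s_0$. Its edges are the triples $e=(s,\alpha,s')$ between vertices with $\mathcal P(e)>0$.

**Theorem 1.** *A shield with (S+) and (P+) exists if and only if $\nu=V_{\min}(s_0)$, or $\nu\ge V_{\max}(s_0)$, or no vertex of $G$ has two outgoing edges.*

The condition can be checked in polynomial time.

*Example 1.* In the five-state MDP of [10, Fig. 2], $s_0$ moves to $s_1$ or $s_2$ with equal probability. In both states, the agent then picks between a good and a bad sink. As $s_0$ has two outgoing edges in $G$, Theorem 1 recovers [10, Thm. 3] for all $0<\nu<1$. Lemma 2 gives $\rho(\varepsilon)=\min\{2\varepsilon,1\}$.

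## 4 The Price of Permissiveness

In this section, $s_0$ is open. Otherwise $\rho=0$.

### 4.1 Dimension and Index

**Definition 3 (Safe Graph).** The graph $H$ is the part of $G$ that is reachable from $s_0$ after deleting all edges with unsafe actions. A *fork* is a vertex with at least two outgoing edges in $H$.

A *component* is a strongly connected component $C$ of $H$. Edges and paths of $H$ within $C$ are *internal*. The component is *cyclic* if it has an internal edge, and *branching* if some vertex has two outgoing internal edges.

An *end component* is a nonempty set $E$ of vertices of $H$, each with a nonempty set of safe actions, such that all successors of these actions in $\mathcal M$ lie in $E$ and their edges make $E$ strongly connected. It is *branching* if two of these edges have the same source.

For a cyclic component $C$, $r\in(0,1)$ and $z\in\mathbb R_{\ge0}^C$, define
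$$(F_rz)(s)=\max_{d\text{ safe}}\ \sum_{(s,\alpha,s')\text{ internal}}\big(d(\alpha)\mathcal P(s,\alpha,s')\big)^r z(s').$$
Put $y_\alpha=\sum_{s'\in C}\mathcal P(s,\alpha,s')^rz(s')$ for safe $\alpha$. By Hölder's inequality, the maximum is $\|y\|_{1/(1-r)}$. For $y\neq0$ it is attained at $d(\alpha)\propto y_\alpha^{1/(1-r)}$.

**Lemma 3.** *Suppose that no end component contains a fork, and let $C$ be a cyclic component with a fork. Then $F_r$ has a strictly positive eigenvector, and all such eigenvectors have the same eigenvalue $\lambda_C(r)$. The function $\lambda_C$ is continuous and strictly decreasing. If $C$ is branching, then $\lambda_C(q_C)=1$ for a unique $q_C\in(0,1)$. Otherwise $\lambda_C<1$ throughout $(0,1)$.*

**Definition 4 (Dimension and Index).** If some end component contains a fork, set $q=1$ and $\kappa=0$. Otherwise:

- The *dimension* $q$ is the largest $q_C$ of a branching component, or $0$ if there is none.
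- If $q>0$, the *critical* components are the branching ones with $q_C=q$. If $q=0$, they are the cyclic ones.
- An edge $(s,\alpha,s')$ of $H$ that leaves a critical component $C$ has *weight* $1$ if $(s,\alpha)$ also has a successor in $C$, and weight $1-q$ if not. All other edges have weight $0$.
- The *index* $\kappa$ is the largest total weight of a path in $H$ from $s_0$. If $q>0$, the path must end in a critical component.

### 4.2 Matching Bounds

**Theorem 2.** *For every MDP with open initial state, there are constants $K_1,K_2>0$ such that for all $0<\varepsilon\le\frac12$,*
$$K_1\,\varepsilon^{1-q}\log^\kappa(1/\varepsilon)\ \le\ \rho(\varepsilon)\ \le\ K_2\,\varepsilon^{1-q}\log^\kappa(1/\varepsilon).$$

*Proof (sketch; full proof in App. A.2).* An agent can use safe actions to create many incomparable paths of probability about $\varepsilon$. On each of them it can then take a risk of order $\varepsilon$ and remain thin. Up to a constant, no thin policy does better. For $0<q<1$, one critical component supplies about $\varepsilon^{-q}$ such paths.

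The agent may also move to a later critical component at any of about $n=\log(1/\varepsilon)$ times. If this happens as a side effect of an action that also continues the spreading, the count grows by a factor $n$. If it needs a separate action, the best rate for that action is about $1/n$, and the factor is $n\cdot n^{-q}$. ∎

Thus a margin can buy arbitrarily small excess exactly if no end component contains a fork. A constant-factor margin suffices exactly if $q=\kappa=0$. At the other extreme, shielding does not improve the worst case at all.

**Corollary 1.** *If $s_0$ lies in a branching end component, then $\rho(\varepsilon)=V_{\max}(s_0)-V_{\min}(s_0)$ for every $\varepsilon>0$.*

*Example 2.* In $s_0$, let $\alpha$ and $\beta$ loop with probability $p$ and otherwise lead to a good sink. Let $\gamma$ lead to a bad state. For $p=1$, this is the MDP from the introduction, and $\rho(\varepsilon)=1$. For $0<p<1$, we get $\lambda(r)=2^{1-r}p^r$, so $q=1/(1+\log_2(1/p))$. Every dimension in $(0,1)$ arises for some real $p$. For $p=\frac12$, the price is $\Theta(\sqrt\varepsilon)$.

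*Example 3.* Take two copies $s_0,s_1$ of that state with $p=\frac12$. If an additional action leads from $s_0$ to $s_1$, then $\kappa=\frac12$ and the price is $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$. If instead $\alpha$ and $\beta$ lead from $s_0$ to $s_1$ in place of the good sink, then $\kappa=1$ and the price is $\Theta(\sqrt\varepsilon\log(1/\varepsilon))$.

Decompositions into components and maximal end components [2] decide in polynomial time whether $q=0$, $0<q<1$ or $q=1$. They also give $\kappa$ when $q=0$. For $0<q<1$, finding $\kappa$ involves equality tests between the numbers $q_C$, and we claim no algorithm for these.

## 5 Saturated Safe Shields

### 5.1 Shields as Budgets

The *successors* of a pair $(h,d)$ with $s=\mathit{last}(h)$ are the histories $h\,d\,\alpha\,s'$. Each has *mass* $d(\alpha)\mathcal P(s,\alpha,s')$, and $\mathbb E_{h,d}$ is the expectation with respect to these masses. We apply $V_{\min},V_{\max},Q_{\min},Q_{\max},g$ and $c$ to histories through their last state.

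**Definition 5 (Budget).** A *budget* $B$ assigns numbers $B(h)\in[V_{\min}(h),V_{\max}(h)]$ to a set of *admitted* histories. A pair $(h,d)$ is *affordable* if $h$ is admitted and $Q_{\min}(h,d)\le B(h)$. We require:

- **(B1)** $s_0$ is admitted, and $B(s_0)=\min\{\nu,V_{\max}(s_0)\}$.
- **(B2)** A successor of $(h,d)$ is admitted if and only if $(h,d)$ is affordable.
- **(B3)** If $(h,d)$ is affordable, then $\mathbb E_{h,d}[B]=\min\{B(h),Q_{\max}(h,d)\}$, and $B=V_{\max}$ on its successors of mass zero.

The shield $\mathfrak S_B$ passes affordable pairs and projects all others.

**Theorem 3.** *The following hold without the axiom of choice.*

1. *Every shield $\mathfrak S_B$ is saturated.*
2. *For every safe shield $\mathfrak S$, there is an explicitly defined budget $B$ with $\mathrm{Allow}(\mathfrak S)\subseteq\mathrm{Allow}(\mathfrak S_B)$.*
3. *The map $B\mapsto\mathrm{Allow}(\mathfrak S_B)$ is a bijection from budgets to the allow sets of saturated shields.*

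In particular, whenever $\rho(\varepsilon)\le\nu-V_{\min}(s_0)$, some saturated shield is $\varepsilon$-permissive.

**Definition 6 (Proportional Shield).** The *proportional budget* gives each successor $h'$ of positive mass of an affordable pair $(h,d)$ the value
$$B(h')=V_{\min}(h')+\xi\,g(h'),\qquad \xi=\min\Big\{1,\ \frac{B(h)-Q_{\min}(h,d)}{Q_{\max}(h,d)-Q_{\min}(h,d)}\Big\},$$
with $\xi=1$ if the denominator vanishes. Its shield is the *proportional shield*.

**Corollary 2.** *The proportional shield is saturated for every MDP and threshold. Given $V_{\min}$ and $V_{\max}$, it stores one number and uses $O(|S|\,|\mathrm{Act}|)$ arithmetic operations per step. On rational inputs, it can be evaluated in time polynomial in the encoding of $\mathcal M,\nu,h,d$.*

### 5.2 The Meet of Saturated Shields

For $h=s_0d_1\cdots s_t$ and $d_{t+1}=d$, the *incurred safety* of [10] is
$$\mathit{isafety}(h,d)=\sum_{k=0}^t\Pr(h|_k)\big(V_{\max}(s_k)-Q_{\max}(s_k,d_{k+1})\big).$$
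The *pessimistic shield* passes an unsafe choice only if $\mathit{isafety}(h,d)\ge V_{\max}(s_0)-\nu$. Conjecture 1 of [10] asserts that it allows exactly the policies that all saturated shields allow. The correct condition has one more term.

**Theorem 4.** *A policy is allowed by all saturated shields if and only if every pair $(h,d)$ that it uses satisfies $\Pr(h)\,c(h,d)=0$ or*
$$\mathit{isafety}(h,d)+\Pr(h)\big(Q_{\max}(h,d)-Q_{\min}(h,d)\big)\ \ge\ V_{\max}(s_0)-\nu.\tag{1}$$

*Example 4.* In states $s_0$ and $s_1$, let $\alpha$ lead to a good sink. In $s_0$, let $\beta$ lead to a bad state with probability $\frac14$ and to $s_1$ otherwise. In $s_1$, let $\beta$ lead to the bad state. Take $\nu=\frac12$ and the policy that plays $\beta$ in $s_0$ and $\alpha$ in $s_1$.

Its first choice has incurred safety $0<\frac12$, so the pessimistic shield blocks it. The left side of (1) is $\frac34$, so every saturated shield allows the policy. The conjecture is therefore false.

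## 6 Related Work

*Probabilistic shields.* The framework, the mixing property, the optimistic and pessimistic shields, and the notion of saturation are due to Heck et al. [10]. Recent shields for learned models [3,6] apply a threshold to the risk from the current state and ignore past risk. Dräger et al. [4] optimize a permissiveness score over memoryless controllers. We know of no earlier characterization of the price or of the saturated shields.

*Budgets.* The idea of carrying a risk budget along a run is from Hamel-De le Court et al. [8,9]. Their shields are sound and preserve optimal safe behaviour. This does not contradict our lower bounds, because their agent announces the split of the budget as part of its action. Here the shield must choose the split. What Theorem 3 adds is that splitting without waste is necessary and sufficient for saturation. It is analogous to the result of Ramdas et al. [14] that admissible sequential inference rests on martingales.

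*Counting paths.* Edwards et al. [5] classify the growth of ranked path weights in a fixed graph by its components. Defining a dimension by a spectral radius equal to one follows Mauldin and Williams [13]. Correction factors from chains of critical components are known for nonnegative matrices [15] and Markov-type measures [12]. In our setting the agent controls the probabilities, which makes the operator nonlinear and produces the weights $1-q$. The existence of the eigenvector in Lemma 3 is a case of the theorem of Gaubert and Gunawardena [7]. Our condition for $q=1$ parallels the criterion of Savas et al. [16] for infinite or unbounded path entropy.

## 7 Conclusions and Future Work

We have determined when safety and permissiveness are compatible, the order of their trade-off in every MDP, and the set of all saturated shields.

*Future work.* The constants in Theorem 2 depend on the MDP, and we have not optimized them. Our results concern randomized policies, as in [10]; the price for deterministic agents can be smaller. The proportional shield is efficient but need not attain the price, and we have not evaluated it empirically.

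## A Proofs

### A.1 Shields with Strong Guarantees

**Proof of Lemma 1.** Let $s_n$ be the state after $n$ steps. Telescoping gives
$$\mathbb E_\pi[V_{\min}(s_n)]=V_{\min}(s_0)+\sum_{|\tau|<n}c_\pi(\tau).$$
The left side is at most $V_\pi(s_0)$. It is at least the probability that $s_n$ is bad, which tends to $V_\pi(s_0)$. The same argument applies from any start state. ∎

**Proof of Lemma 2.** Projected choices have cost zero. By induction along paths, the optimistic shield therefore outputs only $\varepsilon$-thin policies. It allows all of them, and by Lemma 1 they include all policies of excess at most $\varepsilon$.

Conversely, let $\mathfrak S$ be $\varepsilon$-permissive and $\pi$ be $\varepsilon$-thin. For a path $\tau$, consider the policy that agrees with $\pi$ on all $\sigma\preceq\tau$ and plays safe actions elsewhere. Its excess is $\sum_{\sigma\preceq\tau}c_\pi(\sigma)\le\varepsilon$, so it is allowed. It uses the same pair at $\tau$ as $\pi$. By mixing, $\mathfrak S$ allows $\pi$. ∎

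**Proof of Theorem 1.** Put $\varepsilon=\nu-V_{\min}(s_0)$.

*If.* By Lemma 2, it suffices to show that $\varepsilon$-thin policies have excess at most $\varepsilon$. For $\varepsilon=0$ this follows from Lemma 1, and for $\varepsilon\ge g(s_0)$ it is trivial. In the third case, the paths ending in open states form a chain. All other paths have cost zero, so the sum in Lemma 1 is at most $\varepsilon$.

*Only if.* Suppose that $0<\varepsilon<g(s_0)$ and that some vertex has two outgoing edges. Then $G$ has distinct paths $\tau_1,\tau_2$ from $s_0$ of the same length $n$. Let $\pi^\circ$ play uniformly for $n$ steps and then continue from each state $s$ with risk $V_{\min}(s)+g(s)/2$. Blend $\pi^\circ$, with a small positive weight, with a minimizing and a maximizing policy so that the result $\pi$ has excess exactly $\varepsilon$.

Then $p_i=p_\pi(\tau_i)>0$, and $V_\pi(\tau_i)$ lies strictly between the extreme values at $\mathit{last}(\tau_i)$. For small $\delta>0$, fix continuations after $\tau_i$ with risks $V_\pi(\tau_i)\pm\delta/p_i$. Substituting them into $\pi$ gives policies $\pi_{+-}$, $\pi_{-+}$ and $\pi_{++}$ of excess $\varepsilon$, $\varepsilon$ and $\varepsilon+2\delta$. Every pair used by $\pi_{++}$ is used by one of the other two. So a shield with (P+) allows $\pi_{++}$ and violates (S+). ∎

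### A.2 The Price of Permissiveness

**Proof of Lemma 3.** For $s\in C$ and $0<r\le1$, let
$$Z_n(s,r)=\max_\pi\sum_\tau p_\pi(\tau)^r,$$
where $\tau$ ranges over the internal paths of length $n$ from $s$.

*Decay.* The component $C$ contains no end component $E$. Otherwise $E$ would have no fork, so no edge of $H$ would leave it. Then $E=C$, although $C$ has a fork.

Let $C_0=C$, and let $C_{i+1}$ consist of the states of $C$ with a safe action whose successors all lie in $C_i$. This sequence decreases, and $Z_n(s,1)=1$ exactly if $s\in C_n$. If it stabilized at a nonempty set, a bottom strongly connected part of that set would be an end component. Hence $C_{|C|}=\emptyset$, and $Z_{|C|}(s,1)<1$ for all $s$. Splitting paths into blocks of length $|C|$ gives constants $K$ and $0<\theta<1$ with
$$Z_n(s,1)\le K\theta^n.\tag{2}$$
In particular, $n$ internal steps multiply the probability of a path by at most $K\theta^n$, under every policy.

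*Eigenvector.* By Brouwer's theorem, $z\mapsto(z+F_rz)/\|z+F_rz\|_1$ has a fixed point in the probability simplex. It satisfies $F_rz=\lambda z$. If $z(s)=0$, then $z$ vanishes at all internal successors of $s$, and hence everywhere. So $z>0$ and $\lambda>0$.

Dynamic programming gives $Z_n(\cdot,r)=F_r^n\mathbf 1$. The map $F_r$ is monotone and positively homogeneous, and $\mathbf 1$ lies between two positive multiples of $z$. Thus $Z_n(s,r)=\Theta(\lambda^n)$, which determines $\lambda=\lambda_C(r)$.

*Dependence on $r$.* Each $\log Z_n(s,\cdot)$ is a supremum of convex functions. So $\log\lambda_C$ is convex, and hence continuous on $(0,1)$. By (2), $\lambda_C(r')\le\theta^{r'-r}\lambda_C(r)$ for $r'>r$.

Let $D_C$ be the largest internal out-degree. Hölder's inequality and (2) give $\lambda_C(r)\le D_C^{1-r}\theta^r$. This is below $1$ for $r$ near $1$, and for all $r$ if $C$ is not branching.

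If $C$ is branching, each vertex starts at least $2^{\lfloor n/|C|\rfloor}$ internal paths of length $n$. Under the uniform safe policy, each has probability at least $a^n$ for a constant $a>0$. Thus $\lambda_C(r)\ge2^{1/|C|}a^r>1$ for small $r$. The intermediate value theorem gives $q_C$. ∎

We now reduce the price to two counting problems. For a vertex $s$ of $H$ and a real $m\geq0$, call a path $\tau$ in $H$ from $s$ *heavy* for $\pi$ if $m\,p_\pi(\tau)\ge1$.

- $N_s(m)$ is the supremum, over all policies, of the number of heavy paths ending in a fork.
- $W_s(m)$ is the largest size of an antichain of heavy paths, over policies that play only safe actions.

Both are nondecreasing in $m$ and vanish for $m<1$. For $m\ge1$ we have $1\le W_s(m)\le m$. Put $L(m)=1+\log_2m$. We write $\lesssim$ and $\gtrsim$ for inequalities up to positive factors depending only on $\mathcal M$. Let $g_*$ be the least positive gap.

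**Lemma 4.** *Let $0<\varepsilon\le1$. If $\pi$ plays only safe actions and $A$ is a finite antichain, then*
$$\rho(\varepsilon)\ge\sum_{\tau\in A}\min\{\varepsilon,\ p_\pi(\tau)\,g(\mathit{last}(\tau))\}.\tag{3}$$
*Moreover, $g_*\,\varepsilon\,W_{s_0}(1/\varepsilon)\le\rho(\varepsilon)\lesssim\varepsilon\,(1+N_{s_0}(1/\varepsilon))$.*

*Proof.* After each $\tau\in A$ of positive probability, switch to a policy whose excess from $\mathit{last}(\tau)$ is $\min\{\varepsilon/p_\pi(\tau),g(\mathit{last}(\tau))\}$. By Lemma 1, the weighted costs at $\tau$ and its extensions sum to the term of $\tau$ in (3). All other costs vanish, and each path extends at most one member of $A$. So the new policy is $\varepsilon$-thin. This proves (3), and the bound involving $W_{s_0}$ follows.

For the upper bound, let $\pi$ be $\varepsilon$-thin, and assume that $N=N_{s_0}(1/\varepsilon)$ is finite. For a path $\tau$ in $H$, let $u(\tau)$ be the probability that $\tau$ occurs and is followed by an unsafe action. Unsafe actions exist only in open states, so the path before the first unsafe action lies in $H$.

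By Lemma 1, the excess is the expected total cost of the actions taken. Given the path up to and including the first unsafe action, the expected cost from that action on is at most $1$, again by Lemma 1. Hence $\mathrm{ex}(\pi)\le\sum_\tau u(\tau)$. If $c_*$ is the least positive cost of an action, thinness gives $\sum_{\sigma\preceq\tau}u(\sigma)\le\varepsilon/c_*$.

Let $T$ be the tree of paths in $H$ with $p_\pi(\tau)\ge\varepsilon$. Let $T^+$ consist of $T$ and all one-edge extensions in $H$ of its members. At most $N$ nodes of $T^+$ have more than one child. So $T^+$ has at most $1+DN$ maximal chains, where $D$ is the largest out-degree of $H$.

On each chain, the nodes of $T$ contribute at most $\varepsilon/c_*$ to $\sum u$. Each chain has at most one node $\tau\notin T$, which together with all its extensions contributes at most $p_\pi(\tau)<\varepsilon$. This accounts for all paths in $H$, so
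$$\mathrm{ex}(\pi)\le(1+DN)(1+1/c_*)\,\varepsilon.\qquad∎$$

**Lemma 5.** *If $q<1$, then $N_{s_0}(m)\lesssim m^qL(m)^\kappa$ for $m\ge1$.*

*Proof.* We bound $N_s$ by induction over the components, in reverse topological order. A cyclic component without a fork has no leaving edge, so $N_s=0$ there.

Let $C$ be any other component. Fix $s\in C$ and a policy $\pi$ from $s$. Write $m_\tau=m\,p_\pi(\tau)$, and let $T$ be the set of heavy internal paths. The number of heavy paths ending in a fork is at most
$$|T|+\sum_{\tau\in T}\ \sum_{\substack{e=(\mathit{last}(\tau),\alpha,t')\\ \text{leaving }C}}N_{t'}(m_{\tau e}).\tag{4}$$

*Case $q=0$.* Let $\kappa(s)$ be the largest weight of a path from $s$. We claim that $N_s(m)\lesssim L(m)^{\kappa(s)}$. If $C$ is not cyclic, then $|T|=1$ and (4) gives the claim. Otherwise $C$ is a simple cycle with a leaving edge, and $|T|\lesssim L(m)$ by (2). Here $\kappa(s)=1+\max\kappa(t')$, taken over the leaving edges, so (4) again gives the claim.

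*Case $0<q<1$.* Call $s$ *rich* if it can reach a critical component in $H$. In that case, let $\kappa(s)$ be the largest weight of a path from $s$ ending in one. Fix $r\in(0,q)$ larger than $q_{C'}$ for all noncritical branching components $C'$. We claim that
$$N_s(m)\lesssim m^qL(m)^{\kappa(s)}\ \text{ if $s$ is rich},\qquad N_s(m)\lesssim m^r\ \text{ otherwise}.$$

Suppose that $C$ is not critical. Either it is not cyclic or $\lambda_C(r)<1$. In both cases
$$\sum_{\tau\in T}p_\pi(\tau)^q\le\sum_{\tau\in T}p_\pi(\tau)^r\lesssim1.$$
By induction, each $\tau\in T$ contributes $\lesssim m_\tau^qL(m)^{\kappa(s)}$ to (4) if $s$ is rich, and $\lesssim m_\tau^r$ otherwise. The claim follows.

Suppose that $C$ is critical, with $F_qz=z>0$. For an internal path $\tau$, put $\varphi(\tau)=m_\tau^q\,z(\mathit{last}(\tau))$. Let $\eta_\tau$ be the mass that $\pi(\tau)$ gives to actions labelling no internal edge from $\mathit{last}(\tau)$. The remaining part of $\pi(\tau)$ is $1-\eta_\tau$ times a safe choice. Therefore
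$$\sum_{e\text{ internal}}\varphi(\tau e)\le(1-\eta_\tau)^q\varphi(\tau)\le(1-q\eta_\tau)\varphi(\tau).$$
Iterating and telescoping this inequality gives, for every antichain $A\subseteq T$,
$$\sum_{\tau\in A}m_\tau^q\lesssim m^q\qquad\text{and}\qquad\sum_{\tau\in T}\eta_\tau m_\tau^q\lesssim m^q.\tag{5}$$

Let $T_j=\{\tau\in T\mid2^j\le m_\tau<2^{j+1}\}$ for integers $0\le j\le\log_2m$. By (2), chains in $T_j$ have bounded length. Grouping paths by their number of prefixes in $T_j$ splits $T_j$ into boundedly many antichains. Thus $\sum_{T_j}m_\tau^q\lesssim m^q$. Summing over $j$ yields
$$\sum_Tm_\tau^r\lesssim m^q\sum_j2^{-j(q-r)}\lesssim m^q,\qquad\sum_Tm_\tau^q\lesssim m^qL(m).\tag{6}$$
Hölder's inequality, (5) and (6) then give
$$\sum_T(\eta_\tau m_\tau)^q\le\Big(\sum_T\eta_\tau m_\tau^q\Big)^q\Big(\sum_Tm_\tau^q\Big)^{1-q}\lesssim m^qL(m)^{1-q}.\tag{7}$$

Now apply the induction hypothesis in (4).

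- The term $|T|$ and the edges to vertices that are not rich contribute $\lesssim\sum_Tm_\tau^r\lesssim m^q$.
- An edge of weight $1$ to a rich $t'$ contributes $\lesssim m^qL(m)^{1+\kappa(t')}$, by (6).
- An edge of weight $1-q$ to a rich $t'$ has $m_{\tau e}\le\eta_\tau m_\tau$. It contributes $\lesssim m^qL(m)^{1-q+\kappa(t')}$, by (7).

All these exponents of $L(m)$ are at most $\kappa(s)$, which proves the claim. Finally, $s_0$ is rich and $\kappa(s_0)=\kappa$. ∎

**Lemma 6.** *If $q<1$, then $W_{s_0}(m)\gtrsim m^qL(m)^\kappa$ for $m\ge1$.*

*Proof.* As $W_s(m)\ge1$, it suffices to prove each lower bound for large $m$. Let $A$ be an antichain in $H$ from $s$, and let $\pi$ play only safe actions. Choosing the continuations after $A$ independently gives
$$W_s(m)\ge\sum_{\tau\in A}W_{\mathit{last}(\tau)}(m\,p_\pi(\tau)).\tag{8}$$

*An auxiliary chain.* For a critical component $C$, define choices $d_t$ for $t\in C$ as follows. If $q>0$, take $F_qz=z>0$ and let $d_t$ be the maximizer. If $q=0$, then $C$ is a simple cycle; take $z=\mathbf 1$ and let $d_t$ play the action of the internal edge. In both cases, $d_t$ is positive exactly on the actions of internal edges.

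Let $\pi^*$ play these choices in $C$ and safe actions elsewhere. Let $a\in(0,\frac12]$ be a lower bound on the probability of each internal edge under $\pi^*$. The numbers
$$\big(d_t(\alpha)\mathcal P(t,\alpha,t')\big)^q\,z(t')/z(t)$$
sum to $1$ over the internal edges from $t$. They define an irreducible Markov chain on $C$. In it, an internal path $\tau$ from $s$ has probability $p_{\pi^*}(\tau)^qz(\mathit{last}(\tau))/z(s)$.

Fix a path attaining $\kappa$. Moving backwards along it, we show that each of its vertices $s$ satisfies $W_s(m)\gtrsim m^qL(m)^k$, where $k$ is the weight of the remaining path.

*The last vertex $s$.* For $q=0$ there is nothing to prove. Otherwise $s$ lies in a critical component. Let $A$ be the set of prefix-minimal internal paths from $s$ with $m\,p_{\pi^*}(\tau)<1/a$. By minimality they are heavy. By (2), every infinite internal path has exactly one prefix in $A$. So their probabilities in the auxiliary chain sum to $1$. Each is $\lesssim m^{-q}$, hence $|A|\gtrsim m^q$.

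*An edge $e=(t,\alpha,t')$ of weight zero.* By (8), $W_t(m)\ge W_{t'}(m\,\mathcal P(e))$.

*An edge $e=(t,\alpha,t')$ leaving a critical component $C$.* Assume that $W_{t'}(m)\gtrsim m^qL(m)^k$. Put $n=\lfloor\log m/(4\log(1/a))\rfloor$, and take $m$ so large that $n\ge2$. Let $U$ be the set of internal paths from $t$ to $t$ of length at most $n$. Each has $p_{\pi^*}(\tau)\ge m^{-1/4}$. The sum $\sum_Up_{\pi^*}(\tau)^q$ is the expected number of visits of the auxiliary chain to $t$ up to time $n$. By irreducibility, it is $\gtrsim n$.

If $(t,\alpha)$ has a successor in $C$, put $\pi=\pi^*$ and $\eta=d_t(\alpha)>0$. Otherwise put $\eta=1/n$, and let $\pi$ differ from $\pi^*$ only in $t$, where it plays $\alpha$ with probability $\eta$ and $d_t$ otherwise. As $(1-1/n)^n\ge\frac14$, in both cases
$$p_\pi(\tau e)\ge\tfrac14\,\eta\,\mathcal P(e)\,p_{\pi^*}(\tau)\qquad(\tau\in U).$$
Hence $m\,p_\pi(\tau e)\ge\sqrt m$ for large $m$. The paths $\tau e$ form an antichain, so (8) gives
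$$W_t(m)\gtrsim m^q\,\eta^q\,n\,L(m)^k.$$
The factor $\eta^qn$ has order $L(m)$ in the first case and $L(m)^{1-q}$ in the second. This matches the weight of $e$. ∎

**Proof of Theorem 2 and Corollary 1.** For $q<1$, combine Lemmas 4–6 with $m=1/\varepsilon$.

For $q=1$, the upper bound is $\rho\le1$. For the lower bound, let $E$ be an end component with a fork $t$. Using safe actions, follow a fixed path from $s_0$ to $t$, which succeeds with probability $p_0>0$.

If $E$ is branching, continue by playing its actions uniformly for $n$ steps. Any $|E|$ consecutive steps include a step from a state with two edges of $E$. Otherwise they would close a cycle that no edge of $E$ leaves, and $E$ would be that cycle. So the largest probability of a resulting path tends to zero as $n$ grows, while the total stays $p_0$. For large $n$, (3) gives $\rho(\varepsilon)\ge p_0g_*$.

If $E$ is not branching, it is a cycle of probability-one transitions. Then $t$ has an edge $e=(t,\alpha,t')$ in $H$ whose action differs from the cycle's action at $t$. Blend $n$ policies with equal weights, where the $i$-th goes around the cycle $i$ times and then plays $\alpha$. This gives an antichain of $n$ paths, each of probability $p_0\mathcal P(e)/n$. For $n\ge1/\varepsilon$, (3) gives $\rho(\varepsilon)\ge p_0\mathcal P(e)g_*$. This proves the theorem.

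For the corollary, apply the branching case directly from $s_0$, with $p_0=1$. All states of $E$ can reach one another almost surely, so $V_{\min}$ and $V_{\max}$ are constant on $E$. Hence (3) gives $\rho(\varepsilon)\ge g(s_0)$. No policy has larger excess. ∎

### A.3 Saturated Safe Shields

All constructions below are explicit recursions or involve finitely many selections, and risks are limits of finite sums. No choice axiom is used.

Fix a budget $B$. Safe choices are affordable at every admitted history. By induction, $\mathfrak S_B$ allows exactly the policies that use only affordable pairs, and it outputs only such policies. Each affordable pair $(h,d)$ is used by an allowed policy: follow $h$, play $d$, and play safe actions elsewhere.

Condition (B3) has two consequences for an affordable pair $(h,d)$.

- **(O1)** If $Q_{\min}(h,d)=B(h)$, then $B=V_{\min}$ on all successors of positive mass. Hence, once $B=V_{\min}$, only safe choices are affordable, and $B=V_{\min}$ persists along steps of positive mass.
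- **(O2)** If $Q_{\max}(h,d)\le B(h)$, then $B=V_{\max}$ on all successors. Hence, once $B=V_{\max}$, all choices are affordable, and $B=V_{\max}$ persists.

**Lemma 7.** *For admitted $h$, the number $B(h)$ is the maximum of $V_\pi(\mathit{path}(h))$ over the policies $\pi\in\mathrm{Allow}(\mathfrak S_B)$ consistent with $h$.*

*Proof.* Let $h_n$ be the history $n$ steps after $h$. Under an allowed policy, (B3) gives $\mathbb E[B(h_n)]\le B(h)$. As $B\geq 0$, with $B=1$ in bad states, the risk after $h$ is at most $B(h)$.

For attainment, let $\pi_{\max}$ be a memoryless deterministic policy attaining $V_{\max}$. At each history $h'$ from $h$ on, play its action if that is affordable. Otherwise mix this action with the first safe action so that the resulting choice $d$ has $Q_{\min}(h',d)=B(h')$. In both cases $Q_{\max}(h',d)\ge B(h')$. So $\mathbb E[B(h_n)]=B(h)$ for all $n$.

By (O1), a run of positive probability with $B(h_n)\ne V_{\min}(h_n)$ has followed $\pi_{\max}$ for all $n$ steps and is in an open state. The probability of this tends to zero. Indeed, each bottom component of the Markov chain of $\pi_{\max}$ is either a bad state or has $V_{\max}=0$. Thus the risk after $h$ is at least $\lim_n\mathbb E[V_{\min}(h_n)]=B(h)$. ∎

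**Proof of Theorem 3.** *(1)* Safety follows from Lemma 7 and (B1).

Let $\pi\notin\mathrm{Allow}(\mathfrak S_B)$, and let $(h,d)$ be a shortest unaffordable pair that it uses, with $h=s_0d_1\cdots s_t$. Then $h$ is admitted and $B(h)<Q_{\min}(h,d)\le V_{\max}(h)$. By (O2), $B<V_{\max}$ on all prefixes of $h$. Consequently $B(s_0)=\nu$, every step of $h$ has positive mass, and $\mathbb E_{h|_k,d_{k+1}}[B]=B(h|_k)$ for all $k<t$.

Let $Y$ be the finite set of successors of the pairs $(h|_k,d_{k+1})$, $k<t$, that are not prefixes of $h$. Telescoping gives
$$\nu=\Pr(h)B(h)+\sum_{h'\in Y}\Pr(h')B(h').$$
Obtain $\pi'$ from $\pi$ by substituting the maximizing continuation of Lemma 7 at each $h'\in Y$. Its risk is at least
$$\Pr(h)Q_{\min}(h,d)+\sum_{h'\in Y}\Pr(h')B(h')>\nu.$$
Each pair used by $\pi'$ is used by $\pi$ or is affordable. By mixing, any shield that allows $\mathrm{Allow}(\mathfrak S_B)\cup\{\pi\}$ allows $\pi'$, and so is not safe.

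*(2)* Let $w(h)$ be the supremum of $V_\pi(\mathit{path}(h))$ over the policies $\pi\in\mathrm{Allow}(\mathfrak S)$ consistent with $h$. If there are none, put $w(h)=V_{\min}(h)$. Then $V_{\min}\le w\le V_{\max}$ and $w(s_0)\le\nu$.

If an allowed policy uses $(h,d)$, then $\mathbb E_{h,d}[w]\le w(h)$. To see this, take for each of the finitely many successors an allowed policy that nearly attains $w$ there, and combine them by mixing. If no allowed policy uses $(h,d)$, then no successor is consistent with an allowed policy, so $\mathbb E_{h,d}[w]=Q_{\min}(h,d)$.

Define $B$ recursively from (B1), maintaining $w\le B\le V_{\max}$. For an affordable pair, both cases give $\mathbb E_{h,d}[w]\le\min\{B(h),Q_{\max}(h,d)\}$. On successors of positive mass, put
$$B(h')=w(h')+\xi\big(V_{\max}(h')-w(h')\big),\qquad\xi=\min\Big\{1,\frac{B(h)-\mathbb E_{h,d}[w]}{Q_{\max}(h,d)-\mathbb E_{h,d}[w]}\Big\},$$
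with $\xi=1$ if the denominator vanishes. On the other successors put $B=V_{\max}$. Then (B3) and the invariant hold.

If an allowed policy of $\mathfrak S$ uses $(h,d)$ and $h$ is admitted, then
$$Q_{\min}(h,d)\le\mathbb E_{h,d}[w]\le w(h)\le B(h).$$
By induction, all pairs used by that policy are affordable.

*(3)* By (1), the map takes values in the stated set. By (2) and (P\*), it is onto. The allow set determines the admitted histories, which are those consistent with its members. It determines their budgets by Lemma 7. So the map is injective. ∎

**Proof of Corollary 2.** Definition 6 has $0\le\xi\le1$ and $\mathbb E_{h,d}[B]=\min\{B(h),Q_{\max}(h,d)\}$. So it defines a budget, and Theorem 3 applies.

A step requires only $Q_{\min}$ and $Q_{\max}$ for the proposed and the executed choice. The new budget is either $V_{\max}(h')$ or an affine function of the old budget, with coefficients of bit size polynomial in $\mathcal M$ and $d$. Hence the bit size grows only additively along a history. ∎

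**Proof of Theorem 4.** By Theorem 3, it suffices to consider the shields $\mathfrak S_B$. For a pair $(h,d)$ with $h=s_0d_1\cdots s_t$, write $p_k=\Pr(h|_k)$ and $b=V_{\max}(s_0)-\nu$, and put
$$i_k=p_k\big(V_{\max}(s_k)-Q_{\max}(s_k,d_{k+1})\big)\ge0,\qquad X=p_t\big(V_{\max}(s_t)-Q_{\min}(s_t,d)\big)\ge0.$$
With $x^+=\max\{x,0\}$, condition (1) is equivalent to $X\ge(b-\sum_{k<t}i_k)^+$.

For an admitted history $h'$, define its *deficit* as $\Pr(h')(V_{\max}(h')-B(h'))$. It lies between $0$ and the *cap* $\Pr(h')g(h')$. Let $\delta_k$ be the deficit of $h|_k$, so that $\delta_0=b^+$. The equation in (B3) makes the deficits of the successors of $(h|_k,d_{k+1})$ sum to $(\delta_k-i_k)^+$. Hence, if $h$ is admitted,
$$\delta_t\le\Big(b-\sum_{k<t}i_k\Big)^+.\tag{9}$$
If also $p_t>0$, then $(h,d)$ is affordable exactly if $X\ge\delta_t$.

*If.* Fix any budget. We show by induction that every pair $(h,d)$ used by the policy is affordable, so we may assume that $h$ is admitted. Safe choices are affordable. If $\Pr(h)=0$, then $B(h)=V_{\max}(h)$ by (B3) and (O2), so every choice is affordable. In the remaining case, (1) and (9) give $X\ge\delta_t$.

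*Only if.* Suppose that the policy uses a pair with $p_t>0$ and $c(h,d)>0$ that violates (1). We build a budget that does not allow it. Away from $h$, use the rule of Definition 6.

Along $h$, as long as $(h|_k,d_{k+1})$ is affordable, give $h|_{k+1}$ as much of the total deficit $(\delta_k-i_k)^+$ as its cap permits. Distribute the rest among the other successors within their caps. This is possible because affordability implies
$$(\delta_k-i_k)^+\le p_k\big(Q_{\max}(s_k,d_{k+1})-Q_{\min}(s_k,d_{k+1})\big),$$
and the right side is the sum of the caps.

If some choice along $h$ is unaffordable, the policy is not allowed. If the cap is reached at some prefix of $h$, then $B(h)=V_{\min}(h)$ by (O1), so the unsafe choice $d$ is unaffordable. Otherwise (9) holds with equality. Then $X<\delta_t$, and $d$ is again unaffordable. ∎
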